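# RANDOM CAYLEY KNOWLEDGE BASES HAVE NO MALIGNANT REASONING SHORTCUTS, DOWN TO POLYLOGARITHMICALLY MANY RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuro-symbolic learner can satisfy its knowledge base while merging concepts that should stay distinct. We show that such malignant shortcuts are absent from a large family of sparsely supervised tasks. The $k$ concepts are the elements of an arbitrary finite group. A rule $s$ declares every ordered pair $(x,xs)$ valid, and only valid pairs are observed. Suppose that rules are chosen independently, each with probability $d/k$, where $(\log k)^C\le d\le k/2$ for an absolute constant $C$. For large $k$, with probability at least $1-1/k$, the only reasoning shortcuts are the $k$ unavoidable translations. Equivalently, every endomorphism of the random Cayley digraph is a translation.

The conclusion is robust. Assume that examples are uniform over valid pairs and that inputs are independent given their concepts. Then every predictor with reasoning error below an explicit threshold $k^{-o(1)}$ has concept error at most five times its reasoning error, up to one translation. Neither bijectivity nor pure clusters are required. For some groups, at least $\log_2 k$ rules are necessary and the threshold cannot be constant. The proof shows that an unintended shortcut would compress the random rules.

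## 1 INTRODUCTION

Abductive Learning (ABL) trains a concept predictor from the outcomes of logical reasoning (Zhou, 2019). Correct outcomes need not imply correct concepts, because a relabeling of the concepts may preserve every training outcome. Such relabelings are called *reasoning shortcuts* (Marconato et al., 2023). The BASIL paper (Anonymous, 2027) separates *benign* shortcuts, which permute concepts, from *malignant* ones, which merge them. It shows that benign ambiguity is unavoidable. Its method avoids malignant shortcuts by clustering the inputs and searching only over bijections.

This leaves open when the knowledge base (KB) itself prevents concepts from merging. Existing guarantees use a rank condition (Tao et al., 2024), an unambiguity condition (Wang et al., 2023), or uniqueness in an associated constraint problem (He & Li, 2025; Takemura et al., 2026). All of these conditions fail when the symmetries of the task can move any concept to any other. BASIL's scalable benchmark, Large-K, is such a task. Its benign shortcuts are determined by computer search for $k\le50$. Its malignant shortcuts are excluded because every pair of distinct concepts occurs in training.

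We consider the same kind of relational knowledge with much weaker supervision. Only valid examples are observed, as in BASIL's Decipher task, and these may cover just a $(\log k)^C/k$ fraction of all pairs. Two obstacles arise. First, there are $k^k$ candidate shortcuts, while the KB contains only polylogarithmically many random bits. A union bound over shortcuts therefore fails. Second, malignant shortcuts are not invertible. The permutation-group methods that determine the automorphisms of random Cayley digraphs (Morris & Spiga, 2021) do not apply to them.

We overcome both obstacles by using long chains of rules. A shortcut sends chains to chains, so its values on a few landmark concepts constrain its values at many distant ones. If the shortcut is far from a translation, those values let us predict many rules from the remaining ones. This is too unlikely for independently chosen rules.

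Our contributions are as follows:

- **A complete description of the shortcuts.** Over every large finite group, a random KB with between polylogarithmically many and $k/2$ expected rules has, with high probability, no shortcuts except translations (Theorem 1).
- **A guarantee for imperfect predictors.** For these KBs, with uniform valid examples and conditionally independent inputs, concept error and reasoning error agree up to constant factors once reasoning error is below $k^{-o(1)}$ (Theorem 2).
- **A compression method for non-invertible shortcuts.** The argument treats exact and approximate shortcuts together and uses no structure theory of finite groups (Section 4).

Section 5 derives consequences for semantic alignment and gives examples that limit possible improvements. Appendix A discusses related work.

## 2 Revisiting Relational Decipher

We extend Large-K from cyclic groups to all finite groups and keep only its positive examples. Throughout, $\ell:=\log_2k$.

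**Knowledge Base.** The concepts form a group $G$ of order $k$. A set $S\subseteq G\setminus\{1\}$ specifies the rules, and a pair $(x,y)$ is *valid* when $x^{-1}y\in S$. The valid pairs are the arcs of the Cayley digraph $\mathrm{Cay}(G,S)$. We call $x^{-1}y$ the *offset* of the arc, $x$ its *tail*, and $y$ its *head*.

**Supervision.** An example is generated by drawing a valid pair uniformly and rendering its two concepts as inputs. The renderings are independent given the concepts, and the law of each input depends only on its own concept. The learner is told only that the pair is valid.

**Metrics.** A predictor, possibly randomized, processes the two inputs separately. Let $K(x,x')$ be the probability that it predicts $x'$ on an input with concept $x$. Its reasoning accuracy and concept accuracy are

$$\mathrm{RA}(K):=\frac1{k|S|}\sum_{x\in G,\,s\in S}\ \sum_{x'\in G,\,s'\in S}K(x,x')K(xs,x's'),\qquad \mathrm{CA}(K):=\max_{g\in G}\frac1k\sum_{x\in G}K(x,gx).$$

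Any row-stochastic matrix $K$ is allowed. This covers neural predictors and any clustering followed by any interpretation of its clusters.

## 3 Reasoning Shortcuts of Random Knowledge Bases

**Definition 1 (Reasoning Shortcut).** Following Anonymous (2027), a *reasoning shortcut* is a map $\pi:G\to G$ that preserves the outcome on the training support. Here this means that $\pi$ sends valid pairs to valid pairs. It is *benign* if it is bijective and *malignant* otherwise.

Every translation $x\mapsto gx$ is a benign shortcut, whatever the rules are.

**Assumption 1 (Random Rules).** Each element of $G\setminus\{1\}$ belongs to $S$ independently with probability $\theta=d/k$, where

$$\ell^{\,C}\le d\le k/2,\qquad k\ge k_0.$$

The constants $C$ and $k_0$ are absolute. The proof uses $C=10^4$, which we have not optimized.

**Theorem 1 (Translations are the only shortcuts).** *Under Assumption 1, with probability at least $1-1/k$, every reasoning shortcut is a translation. In particular, there is no malignant shortcut.*

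In graph terminology, $\mathrm{Cay}(G,S)$ is a core and its endomorphism monoid is $G$. The next theorem also excludes approximate shortcuts. Set

$$d_0:=2^{\ell^{2/3}},\qquad \gamma:=\begin{cases}1/(d\ell^{3}),&d<d_0,\\ \ell^{-20},&d\ge d_0.\end{cases}\tag{1}$$

Thus $\gamma=k^{-o(1)}$ throughout. It is inverse polylogarithmic both when $d$ is polylogarithmic and when $d\ge d_0$.

**Theorem 2 (Reasoning accuracy certifies concept accuracy).** *Under Assumption 1, with probability at least $1-1/k$, every row-stochastic $K$ with $1-\mathrm{RA}(K)\le\gamma$ satisfies*

$$\tfrac12\big(1-\mathrm{RA}(K)\big)\ \le\ 1-\mathrm{CA}(K)\ \le\ 5\big(1-\mathrm{RA}(K)\big).$$

The statement holds for all predictors simultaneously, so the predictor may depend on the KB in any way. Theorem 1 is the case of a deterministic $K$ with $\mathrm{RA}(K)=1$.

## 4 Our Approach

For a map $\pi:G\to G$, the *image offset* of an arc $(y,z)$ is $\pi(y)^{-1}\pi(z)$. Let $\mathrm{err}(\pi)$ be the fraction of arcs whose image offset lies outside $S$. Define the *coherence*

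$$\mathrm{coh}(\pi):=\Pr_{x,y\in G}\big[\pi(x)^{-1}\pi(y)=x^{-1}y\big]=\sum_{g\in G}c_g^2,\qquad c_g:=\frac{|\{x:\pi(x)=gx\}|}{k}.\tag{2}$$

The main work is the following proposition. Appendix D derives Theorem 2 from it.

**Proposition 1 (Small error forces coherence).** *Under Assumption 1, with probability $1-o(1/k)$, every $\pi:G\to G$ with $\mathrm{err}(\pi)\le100\gamma$ has $\mathrm{coh}(\pi)\ge0.9$.*

For $d>k^{0.7}$, a direct sampling argument suffices (Appendix C.2). For smaller $d$, the proof has two stages, outlined here and carried out in Appendix C.1.

### 4.1 Stage I: Locating concepts from landmarks

**Construction.** Let $S^L$ be the set of products of exactly $L$ rules, with $S^0=\{1\}$. An exact shortcut maps $xS^L$ into $\pi(x)S^L$. We record $\pi$ on $O(d^{0.98})$ landmarks. When $z$ is reached from two landmarks, both $z$ and $\pi(z)$ lie in intersections that the record describes.

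**Why two landmarks.** The sets $S^L$ must be large enough to reach many concepts and small enough to be informative. Their sizes can jump by a factor of $d$, which may skip the range in which a single landmark suffices. Intersecting two such sets removes this difficulty.

### 4.2 Stage II: Predicting the rules

An incoherent map of small error sends many arcs with offset $u\in S$ to arcs with a different offset $u'\in S$. Stage I confines many such pairs $(u,u')$ to a short list. We select pairs whose locating chains use only other rules, so the list can be computed without knowing the selected rules.

Formally, for $r\in\{1,2\}$, a *decoder* is a function $W$ from subsets of $G$ to subsets of $G^r$. It *succeeds at size $t$* if there is a set $U\subseteq S$ of $rt$ elements such that

- the elements of $U$ can be arranged into $t$ tuples belonging to $W(S\setminus U)$, and
- $\theta^r|W(S\setminus U)|\le t/50$.

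**Lemma 1 (Random rules cannot be predicted).** *Under Assumption 1, a fixed decoder succeeds at size $t$ with probability at most $4^{-t}$.*

*Proof.* For disjoint $S_0,U\subseteq G\setminus\{1\}$ with $|U|=rt$, we have $\Pr[S=S_0\cup U]\le(2\theta)^{rt}\Pr[S=S_0]$. Given $S_0$, there are at most $(e|W(S_0)|/t)^t$ choices of the tuples. Summing over the sets $S_0$ that satisfy the size condition gives at most $(4e/50)^t\le4^{-t}$. □

The landmark record has $O(d^{0.98}\ell)$ bits, while we predict $d^{0.99}$ pairs. A union bound over records therefore succeeds.

## 5 Consequences

We organize the consequences around three questions:

**Q1.** *Which other tasks are covered?*

**Q2.** *Does semantic alignment need a bijection?*

**Q3.** *How far could the assumptions be relaxed?*

### 5.1 Large-K and Longer Rules

**Large-K.** Large-K colors the nonzero differences in $\mathbb Z_k$ uniformly with eight colors. For large $k$, one color class satisfies Assumption 1 with $d=k/8$. Hence, with probability at least $1-1/k$, the cyclic shifts are the only shortcuts even if all examples of the other seven colors are discarded. The benchmark rejects colorings with additional affine symmetries, which can only increase this probability.

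**Longer rules.** Suppose a rule $(s_2,\dots,s_T)$ with $s_2\ne1$ declares every tuple $(x,xs_2,\dots,xs_T)$ valid. Choose such rules independently with a common probability. The set $S$ of their first offsets $s_2$ then has independent, equally likely members. A map preserving all valid tuples preserves the arcs of $\mathrm{Cay}(G,S)$. Theorem 1 therefore applies whenever this $S$ satisfies Assumption 1.

### 5.2 Alignment Without Bijectivity

BASIL uses exactly $k$ clusters and leaves more flexible correspondences to future work. On the present tasks, any number of sufficiently pure clusters can be aligned by unconstrained consistency maximization.

**Corollary 1 (Overclustering).** *Let $S$ satisfy the conclusion of Theorem 2. Fix a clustering with $k'$ clusters, and let $\epsilon$ be the least concept error among all interpretations $\iota:[k']\to G$. Draw $N$ independent examples and put $\xi=(k'\ln k+\ln(2/\delta))/N$. If $8(\epsilon+\xi)\le\gamma$, then with probability at least $1-\delta$, every interpretation maximizing empirical logic consistency has concept error at most $40(\epsilon+\xi)$.*

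The proof is in Appendix D. For comparison, the score-separation theorem of Anonymous (2027) recovers a bijection exactly, but on these tasks it needs cluster error $O(1/k)$. This is because a transposition affects at most a $4/k$ fraction of examples. Corollary 1 gives approximate recovery at cluster error $k^{-o(1)}$.

### 5.3 Limits of the Guarantees

**Proposition 2 (Two obstructions).** *Let $G=\mathbb Z_2^{\ell}$ with $\ell\ge4$.*

1. *Every KB with fewer than $\ell$ rules has a malignant shortcut.*
2. *For $d=k/2$, with probability at least $1/2$, some predictor has $1-\mathrm{RA}\le2/\ell$ and $\mathrm{CA}=1/k$.*

*Proof.* For (1), take a linear projection onto the proper subspace spanned by $S$.

For (2), the Cayley graph is undirected and has the same law as its complement. By the standard Ramsey bound, it or its complement has a clique of size at least $\ell/2$. So the graph itself has one with probability at least $1/2$. Predict a uniformly random vertex of this clique, ignoring the input. □

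## 6 Conclusion

For random Cayley knowledge over large finite groups, polylogarithmically many rules and positive examples determine all concepts up to the unavoidable symmetry. With conditionally independent inputs, the guarantee extends to every predictor of sufficiently high reasoning accuracy.

The results are asymptotic, and their constants give no information at the sizes of current benchmarks. They concern identifiability and provide no efficient search algorithm. We leave open whether $O(\log k)$ random rules always exclude malignant shortcuts, and we do not treat rule sets constrained to be closed under inversion.

## REPRODUCIBILITY STATEMENT

Appendices B–D contain the remaining proofs. No result depends on computation. Apart from textbook inequalities, the only external theorem used is the matrix Bernstein inequality stated in Appendix B.

## REFERENCES

N. Alon and A. Orlitsky. Repeated communication and Ramsey graphs. *IEEE Transactions on Information Theory*, 41, 1995.

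N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5, 1994.

Anonymous. Mitigating reasoning shortcuts in abductive learning with semantic-layer initialization. Submission to *ICLR*, 2027.

arXiv:2612.40602. *The probability limits of a random graph or digraph being asymmetric, unretractive, or rigid.* Preprint.

L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113, 1981.

L. Babai and C. D. Godsil. On the automorphism groups of almost all Cayley graphs. *European Journal of Combinatorics*, 3, 1982.

A. Bonato and P. Prałat. The good, the bad, and the great: Homomorphisms and cores of random graphs. *Discrete Mathematics*, 309, 2009.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45, 1998.

H.-Y. He and M. Li. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

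P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

J. H. Kim, B. Sudakov, and V. H. Vu. On the asymmetry of random regular graphs and random graphs. *Random Structures & Algorithms*, 21, 2002.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

E. Marconato, S. Teso, A. Vergari, and A. Passerini. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. In *NeurIPS*, 2023.

J. Morris and P. Spiga. Asymptotic enumeration of Cayley digraphs. *Israel Journal of Mathematics*, 242, 2021.

N. Su and B. Xia. Almost all vertex-transitive graphs and digraphs are Cayley. arXiv:2611.23641, 2026.

A. Takemura, K. Inoue, and M. Nishino. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. In *KR*, 2026.

L. Tao, Y.-X. Huang, W.-Z. Dai, and Y. Jiang. Deciphering raw data in neuro-symbolic learning with provable guarantees. In *AAAI*, 2024.

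J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

K. Wang, E. Tsamoura, and D. Roth. On learning latent models with multi-instance weak supervision. In *NeurIPS*, 2023.

B. Xia and S. Zheng. Asymptotic enumeration of graphical regular representations. *Proceedings of the London Mathematical Society*, 127, 2023.

Z.-H. Zhou. Abductive learning: Towards bridging machine learning and logical reasoning. *Science China Information Sciences*, 62, 2019.

## A Related Work

**Reasoning Shortcuts.** The taxonomy, the cyclic task, and the question of flexible alignment come from Anonymous (2027). Tao et al. (2024) recover concepts when a matrix relating concepts to positions and outcomes has full row rank. For our tasks that matrix has rank one. The unambiguity condition of Wang et al. (2023) asks constant tuples to have distinct outcomes, whereas all our constant pairs are invalid. He & Li (2025) and Takemura et al. (2026) reduce identifiability to the solution set of a constraint problem. Theorem 1 determines that solution set for random Cayley knowledge.

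**Random Cayley Graphs.** The closest result is the theorem of Morris & Spiga (2021), conjectured by Babai & Godsil (1982). It states that at $\theta=1/2$, almost every Cayley digraph has only translations as automorphisms. Its proof depends on the classification of finite simple groups. Xia & Zheng (2023) prove the undirected analogue, and Su & Xia (2026) show that almost all vertex-transitive graphs and digraphs are Cayley. These results concern exact bijective symmetries. Ours cover non-injective and approximate maps, and extend to polylogarithmic degree. We know of no earlier result showing that random Cayley digraphs over arbitrary groups are cores.

**Rigidity with Independent Edges.** Endomorphisms of ordinary random graphs are studied by Hell & Nešetřil (2004) and Bonato & Prałat (2009), with sharp limits in arXiv:2612.40602. Kim et al. (2002) prove robust asymmetry. Those models have far more randomness than ours, in which one random choice creates $k$ arcs.

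**Borrowed Techniques.** Property (P1) below is a form of the Alon–Roichman theorem (1994). Property (P3) adapts the device of passing to a subset with many distinct quotients, used for cliques in random Cayley graphs (Alon & Orlitsky, 1995). Describing a map through a small sample follows Babai (1981) and Goldreich et al. (1998). Taking a union bound over short records is the fingerprint idea of Kleitman & Winston (1982).

## B Typical Knowledge Bases

**Standing assumptions.** Assumption 1 holds, and all asymptotic notation is uniform in $G$ and $d$ as $k\to\infty$. Write $\mu(X)=|X|/k$, and let $\mathrm{arc}(X,Z)$ be the fraction of arcs that go from $X$ to $Z$. Let $P$ be the transition matrix of the step $x\mapsto xs$ with $s$ uniform in $S$. Let $J$ be the matrix with all entries $1/k$. Put

$$\lambda:=10\sqrt{\ell/d},\qquad D:=d/\ell^2,\qquad \Lambda:=d^{0.001}\ge\ell^{10}.$$

**Lemma B.1 (Typical properties).** *With probability $1-o(1/k)$, the following hold.*

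*(P1) $\big||S|-d\big|\le\lambda d$ and $\|P-J\|\le\lambda$. Consequently, for all $X,Z\subseteq G$,*

$$|\mathrm{arc}(X,Z)-\mu(X)\mu(Z)|\le\lambda\sqrt{\mu(X)\mu(Z)}.\tag{3}$$

*(P2) $|S\cap gS|\le\frac23|S|$ for every $g\ne1$.*

*(P3) For every distribution $\nu$ on $G$ whose atoms are at most $\ell^{-9}$, independent $a,b\sim\nu$ satisfy $\Pr[a^{-1}b\in S]\le\theta+o(1)$.*

*(P4) For all $g\in G$ and $1\le L\le\ell$, at most $(d\mu(S^L)+1)\ell^3$ elements $u\in S$ satisfy $gu\in(S\setminus\{u\})^L$.*

*Proof.* **(P1).** The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) applies to independent centered $k\times k$ matrices $Z_i$ of norm at most one. If $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $v$, it gives

$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge a\Big]\le2k\exp\big(-a^2/(2v+2a/3)\big).$$

Let $A_g$ be the permutation matrix of $x\mapsto xg$. Apply the inequality with $v=d$ and $a=5\sqrt{d\ell}$ to

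$$\sum_{g\ne1}(\mathbf 1[g\in S]-\theta)A_g=|S|P-dJ+\theta I.$$

Restricting this matrix to constant vectors and to their orthogonal complement gives the two claims.

**(P2).** The quantity $|S\cap gS|$ counts the pairs $(x,gx)$ with both entries in $S$, and its mean is at most $d/2$. These pairs split into three classes of mutually disjoint pairs. By Bernstein's inequality, each class exceeds its mean by $d/30$ with probability $e^{-\Omega(d)}$. A union bound gives $|S\cap gS|\le0.6d$ for all $g\ne1$, and (P1) finishes the claim.

**(P3).** Let $m=\lceil\ell^2\rceil$. Consider sequences $a_1,\dots,a_m,b_1,\dots,b_m$ whose $m^2$ quotients $a_i^{-1}b_j$ are distinct. By Hoeffding's inequality, the probability that some such sequence has more than a $\theta+\ell^{-1/4}$ fraction of its quotients in $S$ is at most $k^{2m}\exp(-2m^2\ell^{-1/2})=o(1/k)$.

Suppose there is no such sequence, and sample all $2m$ entries independently from $\nu$. An equation between two different quotients contains a variable that occurs only once. The quotients are therefore distinct except with probability at most $m^4\ell^{-9}=o(1)$. Taking expectations proves (P3).

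**(P4).** Suppose the bound fails for $g$ and $L$. For each counted $u$, fix a word of length $L$ for $gu$ that avoids $u$. Join $u$ to the counted elements that occur in its word. This graph has average degree at most $2L$. By Turán's theorem, it has an independent set $U$ of size

$$t\ge(d\mu(S^L)+1)\ell^2/3.$$

Then $U\subseteq g^{-1}(S\setminus U)^L$, so the decoder $W(S_0)=g^{-1}S_0^L$ succeeds at size $t$. Lemma 1 and a union bound over $g$, $L$ and $t\ge\ell^2/3$ bound the probability of this by $o(1/k)$. □

From now on, assume (P1)–(P4).

**Lemma B.2 (Growth).** *If $S'\subseteq S$, $|S'|\ge|S|/2$ and $\mu(XS')<1/4$, then $\mu(XS')\ge D\mu(X)$.*

*Proof.* We have $\mathrm{arc}(X,XS')\ge\mu(X)/2$. Equation (3) gives $\mu(X)/4\le\lambda\sqrt{\mu(X)\mu(XS')}$, and $1/(16\lambda^2)\ge D$. □

**Lemma B.3 (Image offsets are spread out).** *Let $\mathrm{err}(\pi)\le100\gamma$.*

1. *For independent uniform $y,z\in G$, the probability $\rho:=\Pr[\pi(y)^{-1}\pi(z)\in S]$ is at most $\theta+o(1)$.*
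2. *Assign to each $v\in G$ a list $\Sigma_v\subseteq S$ of at most $D$ rules. The fraction of arcs whose image offset is in the list of their head is at most $\theta+o(1)$. The same holds for tails.*

*Proof.* Let $F_a=\pi^{-1}(a)$. Every arc inside $F_a$ has image offset $1\notin S$, so (3) gives $\mu(F_a)^2-\lambda\mu(F_a)\le\mathrm{err}(\pi)$. Since $\gamma\le\ell^{-20}$,

$$\mu(F_a)\le\sqrt{100\gamma}+\lambda\le\ell^{-9}.$$

Part (1) now follows from (P3).

For (2), let $Z_a=\{z:a^{-1}\pi(z)\in\Sigma_z\}$, so that $\sum_a\mu(Z_a)\le D$. By (3) and Cauchy–Schwarz, the required fraction is

$$\sum_a\mathrm{arc}(F_a,Z_a)\le\sum_a\mu(F_a)\mu(Z_a)+\lambda\sqrt D\le\rho+10\ell^{-1/2}.$$

For tails, use the sets $\{y:\pi(y)^{-1}a\in\Sigma_y\}$ and count arcs from these sets to $F_a$. □

## C Proof of Proposition 1

### C.1 Sparse Knowledge: $d\le k^{0.7}$

**The decoders.** We define a family of decoders before drawing $S$. A *record* consists of integers $L_1,L_2,h\in[0,k]$ and three lists $X_1,X_2,Y$. Each list has at most $d^{0.98}$ entries from $G^2$.

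On input $S_0$, the associated decoder outputs all pairs $(y^{-1}z,\ y'^{-1}z')$ for which $(y,y')\in Y$ and there are entries $(x_i,x_i')\in X_i$, $i=1,2$, satisfying:

- **(D1)** $z\in x_1S_0^{L_1}\cap x_2S_0^{L_2}$, and this intersection has at most $h$ elements.
- **(D2)** $z'\in x_1'S_0^{L_1}\cap x_2'S_0^{L_2}$, and at most $\Lambda$ entries $(x,x')$ of $X_2$ satisfy $z'\in x'S_0^{L_2}$.

Set $t=\lceil d^{0.99}\rceil$. There are $k^{O(d^{0.98})}\le2^t$ records. By Lemma 1, with probability at least $1-2^{-t}$, none of these decoders succeeds at size $t$.

Fix an $S$ with this property and with (P1)–(P4). Suppose that $\mathrm{err}(\pi)\le100\gamma$ and $\mathrm{coh}(\pi)<0.9$. We construct a successful decoder, which is a contradiction. In this range $\theta=o(1)$.

**Step 1: many arcs change their offsets.** Call an arc *light* if its image offset belongs to $S$ and is the image offset of at most $2\ell^2$ arcs with the same tail and at most $2\ell^2$ arcs with the same head. At each vertex, at most $|S|/(2\ell^2)\le D$ image offsets exceed either one of these bounds. By Lemma B.3, a $1-o(1)$ fraction of the arcs are light.

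Call a light arc *useful* if its image offset differs from its offset. An arc keeps its offset exactly when both endpoints lie in one set $\{x:\pi(x)=gx\}$. By (2) and (3), the fraction of such arcs is at most $\mathrm{coh}(\pi)+\lambda$. Hence at least a $0.09$ fraction of the arcs are useful.

Call a vertex *rich* if it is the head of at least $0.04|S|$ useful arcs. At least a $0.04$ fraction of the vertices are rich.

**Step 2: chain lengths.** Let $L_1$ be the least $L\ge0$ with $\mu(S^L)\ge d^{-1.9}$. Let $L_2$ be the least $L\ge0$ with $\mu(S^L)\ge d^{-1.4}$. Both exist by Lemma B.2. Put $B_i=S^{L_i}$ and $q_i=\mu(B_i)$.

Since $1/k<d^{-1.4}$, we have $L_2\ge1$. Each additional rule multiplies the size by at most $|S|\le2d$, so

$$q_1\le2d^{-0.9},\qquad q_2\le2d^{-0.4}.$$

Lemma B.2 gives $D^{L_2}\le k$. Therefore $L_1\le L_2\le2\ell/\log_2d\le\ell$.

Define

$$m_i:=\big\lfloor\min\{d^{0.98},1/q_i\}\big\rfloor,\qquad\kappa:=m_1q_1m_2q_2.$$

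We claim that

$$m_iq_i\le1,\qquad m_2\ge d^{0.4}/4,\qquad\kappa\ge d^{-0.92}/4.\tag{4}$$

The first two bounds are immediate. If $L_1=L_2$, each $m_iq_i$ is at least $d^{-0.42}/2$. If $L_1<L_2$, then $q_2\ge Dq_1\ge d^{-0.91}$, so $m_2q_2\ge1/2$, while $m_1q_1\ge d^{-0.92}/2$. This proves the third bound.

Call a rule $s$ *reliable* if $\pi$ sends at most an $\ell^{-2}$ fraction of the arcs with offset $s$ to invalid pairs. Let $S'$ be the set of reliable rules and put $\widetilde B_i=(S')^{L_i}$. Then

$$\mu(\widetilde B_i)\ge q_i/\Lambda.\tag{5}$$

Indeed, if $d<d_0$, then $100\gamma|S|\le\ell^{-2}$, so $S'=S$. If $d\ge d_0$, Markov's inequality gives $|S'|\ge|S|/2$. Lemma B.2 then yields

$$|B_i|/|\widetilde B_i|\le(2d/D)^{L_i}\le(2\ell^2)^{2\ell^{1/3}}\le\Lambda.$$

**Step 3: three estimates.** Choose $z\in G$ and $b_i\in\widetilde B_i$ uniformly and independently, and put $x_i=zb_i^{-1}$. Define

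$$w(z):=\Pr_{x\in G}\big[\pi(z)\in\pi(x)B_2\big].$$

We show that each of the following has probability $1-o(1)$:

- **(a)** $\pi(z)\in\pi(x_i)B_i$ for $i=1,2$.
- **(b)** $\mu(x_1B_1\cap x_2B_2)\le d^{-0.89}q_2$.
- **(c)** $w(z)\le(q_2+1/d)\ell^6$.

*Proof of (a).* Condition on $b_i$ and write it as a word of $L_i$ reliable rules. Each arc of the corresponding walk from $x_i$ to $z$ is uniform among the arcs with its offset. Both walks are therefore preserved, except with probability at most $2\ell\cdot\ell^{-2}$.

*Proof of (b).* Let $M_i(x,z)=\mathbf 1[z\in xB_i]/|B_i|$, a doubly stochastic matrix. Then

$$(M_1M_2^\top)(x_1,x_2)=\frac{|x_1B_1\cap x_2B_2|}{|B_1||B_2|}.$$

If the $b_i$ were uniform in $B_i$, the pair $(x_1,x_2)$ would have law $M_1M_2^\top/k$. By (5), restricting them to $\widetilde B_i$ increases any probability by a factor of at most $\Lambda^2$. Thus

$$\mathbb E\,\mu(x_1B_1\cap x_2B_2)\le\Lambda^2q_1q_2\,\|M_1M_2^\top\|_F^2.$$

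Let $M^-$ be the analogous matrix for $B^-=S^{L_2-1}$. Since $B_2=B^-S$ and $|B_2|\ge D|B^-|$, we have the entrywise bound

$$M_2\le\frac{|B^-||S|}{|B_2|}\,M^-P\le2\ell^2M^-P.$$

These matrices are nonnegative, and $\|M^-\|\le1$. Also $\|M_1\|_F^2=1/q_1$, and $M_1P^\top=J+M_1(P-J)^\top$ is an orthogonal decomposition for the Frobenius inner product. Hence

$$\|M_1M_2^\top\|_F^2\le4\ell^4\|M_1P^\top\|_F^2\le4\ell^4(1+\lambda^2/q_1).$$

The expectation above is therefore at most $4\Lambda^2\ell^4q_2(q_1+\lambda^2)\le12\ell^4d^{-0.898}q_2$. Markov's inequality proves (b).

*Proof of (c).* For each $z$ and each $x$ with $\pi(z)\in\pi(x)B_2$, fix a word of length $L_2$ over $S$ for $\pi(x)^{-1}\pi(z)$. Let $\Sigma_z$ consist of the rules that occur in the words of more than half of these $x$. Then $|\Sigma_z|\le2L_2\le D$.

Let $\mathcal E$ be the set of light arcs $(y,z)$ whose image offset $u'$ is outside $\Sigma_z$. By Step 1 and Lemma B.3, it contains a $1-o(1)$ fraction of the arcs. For an arc in $\mathcal E$, at least a $w(z)/2$ fraction of all $x\in G$ satisfy

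$$\pi(x)^{-1}\pi(y)\,u'\in(S\setminus\{u'\})^{L_2}.\tag{6}$$

For fixed $x$ and $y$, property (P4) allows at most $(dq_2+1)\ell^3$ values $u'\in S$ in (6). Each is the image offset of at most $2\ell^2$ light arcs with tail $y$. Double counting shows that a uniform arc $(y,z)$ satisfies

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,w(z)\big]\le\frac{4(dq_2+1)\ell^5}{|S|}\le5(q_2+1/d)\ell^5.$$

The head of a uniform arc is uniform in $G$, so Markov's inequality proves (c).

**Step 4: landmarks.** Call $(z,x_1,x_2)$ *good* if $z$ is rich, $z\in x_1\widetilde B_1\cap x_2\widetilde B_2$, and (a)–(c) hold. By Steps 1 and 3 and Equation (5), a uniform triple in $G^3$ is good with probability at least $0.03\,q_1q_2/\Lambda^2$.

Draw two lists of $m_1$ and $m_2$ independent uniform landmarks. Let $Z$ be the set of vertices $z$ such that

- $z$ forms a good triple with a landmark from each list, and
- at most $\Lambda$ entries $x$ of the second list satisfy $\pi(z)\in\pi(x)B_2$.

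Fix $z$ and one position in each list. Condition on the entries at these positions forming a good triple with $z$. Since $m_iq_i\le1$, with probability at least $e^{-2}$ no other entry of list $i$ lies in $z\widetilde B_i^{-1}$, for both $i=1,2$. By (c), the expected number of other entries of the second list with $\pi(z)\in\pi(x)B_2$ is at most $2\ell^6=o(\Lambda)$.

Thus, with conditional probability at least $0.1$, we have $z\in Z$ and the chosen positions are the only ones giving a good triple. These events are disjoint for different pairs of positions. Summing over positions and averaging over $z$ gives

$$\mathbb E\,\mu(Z)\ge0.003\,\kappa/\Lambda^2\ge\kappa/\Lambda^3.$$

Fix lists with $\mu(Z)\ge\kappa/\Lambda^3$. Let $X_i$ record the pairs $(x,\pi(x))$ for the entries of list $i$.

For each $z\in Z$, fix a good triple from the lists. For $i=1,2$, fix words of length $L_i$ over $S$ for $x_i^{-1}z$ and for $\pi(x_i)^{-1}\pi(z)$. Let $\Theta_z$ be the set of rules in these four words, so $|\Theta_z|\le4\ell$.

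**Step 5: disjoint pairs of rules.** A *witness* is a useful arc $(y,z)$ with $z\in Z$ whose offset $u$ and image offset $u'$ are both outside $\Theta_z$. Its *pair* is $\{u,u'\}$, which consists of two distinct rules. By lightness, a given rule is the offset or image offset of at most $3\ell^2$ useful arcs with a given head. The same holds for a given tail.

We build a family of witnesses with disjoint pairs in rounds. Suppose the family has fewer than $d/\Lambda$ members. Each $z\in Z$ is then the head of at least

$$0.04|S|-3\ell^2(2d/\Lambda+4\ell)\ge0.03d$$

witnesses whose pairs avoid all pairs chosen so far. By averaging, some $y$ is the tail of at least $0.03d\mu(Z)$ such witnesses. Among these, a greedy choice finds at least

$$\frac{0.03d\mu(Z)}{6\ell^2}\ge\frac{d\kappa}{\Lambda^4}$$

with disjoint pairs. Add them to the family, and append $(y,\pi(y))$ to $Y$.

The process ends with at least $d/\Lambda$ witnesses. By (4),

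$$|Y|\le2\Lambda^3/\kappa\le d^{0.98}.\tag{7}$$

Join two members of the family if the set $\Theta_z$ of one meets the pair of the other. Since the pairs are disjoint, this graph has average degree at most $8\ell$. It has an independent set of size at least $d/(9\ell\Lambda)\ge t$.

Keep $t$ independent witnesses. Let $U$ be the union of their pairs and put $S_0=S\setminus U$. Then $|U|=2t$, and all four words of each retained witness use only rules in $S_0$.

**Step 6: the decoder succeeds.** Take the record $L_1,L_2,X_1,X_2,Y$ with $h=\lfloor d^{-0.89}q_2k\rfloor$, and let $W$ be its decoder.

Consider a retained witness $(y,z)$ and put $z'=\pi(z)$. Its four words establish the memberships in (D1) and (D2). The two size conditions follow from (b), the definition of $Z$, and $S_0\subseteq S$. Therefore $(u,u')\in W(S_0)$.

It remains to bound the size of the output. There are $|Y|$ choices of $(y,y')$ and $m_1$ choices of $(x_1,x_1')$. Given these, there are at most $q_1k$ choices of $z'$. Condition (D2) then leaves at most $\Lambda$ choices of $(x_2,x_2')$, and (D1) leaves at most $h$ choices of $z$. By (4) and (7),

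$$\theta^2|W(S_0)|\le d^2\cdot\frac{2\Lambda^3}{\kappa}\cdot m_1q_1\cdot\Lambda\cdot d^{-0.89}q_2=\frac{2\Lambda^4d^{1.11}}{m_2}\le8d^{0.714}\le\frac t{50}.$$

So $W$ succeeds at size $t$, which is the required contradiction. □

### C.2 Dense Knowledge: $k^{0.7}<d\le k/2$

**Step 1: a small family of maps.** Before drawing $S$, fix sets $Q,Q'\subseteq G$ of size at most $\lceil\ell\sqrt k\rceil$ with $Q^{-1}Q'=G$. To see that they exist, take any $Q$ of that size and sample that many elements for $Q'$. Each $g$ is missed with probability at most $e^{-\ell^2}$.

Fix a representation $g=a_g^{-1}b_g$ with $a_g\in Q$ and $b_g\in Q'$ for every $g$. Let $\mathcal F$ consist of the maps

$$\sigma(g)=f(a_g)^{-1}f(b_g),\qquad f:Q\cup Q'\to G.$$

Then $|\mathcal F|\le2^{O(\ell^2\sqrt k)}=e^{o(d)}$.

**Step 2: these maps do not preserve the rules.** We claim that, with probability $1-e^{-\Omega(d)}$, every $\sigma\in\mathcal F$ moving at least $k/20$ elements satisfies

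$$|S\setminus\sigma^{-1}(S)|\ge d/1000\quad\text{or}\quad|\sigma^{-1}(S)\setminus S|\ge k/1000.\tag{8}$$

Fix such a $\sigma$. Averaging over bipartitions gives $G=G_1\sqcup G_2$ for which

$$E:=\{g\in G_1\setminus\{1\}:\sigma(g)\in G_2\}$$

has at least $k/100$ elements. Condition on $S\cap G_2$. The memberships in $S$ of the elements of $E$ remain independent.

If at least $k/200$ elements of $E$ have $\sigma(g)\notin S$, the expected number of them in $S$ is at least $d/200$. Otherwise at least $k/200$ have $\sigma(g)\in S$, and the expected number of these outside $S$ is at least $k/400$. In either case, Chernoff's inequality gives (8) with probability $1-e^{-\Omega(d)}$. A union bound over $\mathcal F$ proves the claim.

**Step 3: sampling a shortcut.** Fix an $S$ satisfying the claim and (P1)–(P4). Suppose that $\mathrm{err}(\pi)\le100\gamma$ and $\mathrm{coh}(\pi)<0.9$. For uniform $x\in G$, define $\sigma_x\in\mathcal F$ by

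$$\sigma_x(g)=\pi(xa_g)^{-1}\pi(xb_g).$$

For each $g$, the pair $(xa_g,xb_g)$ has the law of $(v,vg)$ with $v$ uniform. The expected fraction of elements moved by $\sigma_x$ is therefore $1-\mathrm{coh}(\pi)>0.1$. So $\sigma_x$ moves at least $k/20$ elements with probability at least $1/20$.

On the other hand, (P1) and Lemma B.3 give

$$\mathbb E|S\setminus\sigma_x^{-1}(S)|=\mathrm{err}(\pi)|S|=o(d),\qquad\mathbb E|\sigma_x^{-1}(S)\setminus S|=\rho k-(1-\mathrm{err}(\pi))|S|=o(k).$$

By Markov's inequality, $\sigma_x$ satisfies (8) with probability $o(1)$. This contradicts Step 2 and completes the proof of Proposition 1. □

## D From Coherence to Concept Accuracy

**Proof of Theorem 2.** Assume (P1), (P2) and the conclusion of Proposition 1. For large $k$, these hold together with probability at least $1-1/k$.

If both predictions in an example agree with the same translation, the predicted pair is valid. Both endpoints are uniform, so $1-\mathrm{RA}(K)\le2(1-\mathrm{CA}(K))$. It remains to prove the other inequality.

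**Step 1: one translation dominates.** Draw a map $\pi$ by sampling $\pi(x)\sim K(x,\cdot)$ independently for each $x$. Every arc has distinct endpoints, so

$$\mathbb E\,\mathrm{err}(\pi)=1-\mathrm{RA}(K)\le\gamma.$$

By Markov's inequality and Proposition 1, $\mathbb E\,\mathrm{coh}(\pi)\ge0.99\cdot0.9=0.891$.

Each $c_g$ in (2) is an average of $k$ independent indicators, so $\mathbb Ec_g^2\le(\mathbb Ec_g)^2+\mathbb Ec_g/k$. Summing over $g$ and using $\sum_g\mathbb Ec_g=1$ gives

$$\mathrm{CA}(K)=\max_g\mathbb Ec_g\ge0.891-1/k\ge0.89.$$

**Step 2: the remaining errors violate rules.** Fix a maximizing $g$. Let $X=\{x:\pi(x)\ne gx\}$ and $\beta=\mu(X)$. Then $\bar\beta:=\mathbb E\beta=1-\mathrm{CA}(K)\le0.11$.

For $x\in X$, put $h_x=\pi(x)^{-1}gx\ne1$. If $xs\notin X$, the arc $(x,xs)$ has image offset $h_xs$. By (P2), at least $|S|/3$ rules $s$ satisfy $h_xs\notin S$. Removing the arcs inside $X$ and applying (3) gives

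$$\mathrm{err}(\pi)\ge\beta/3-\mathrm{arc}(X,X)\ge(1/3-\lambda)\beta-\beta^2.$$

Independence gives $\mathbb E\beta^2\le\bar\beta^2+\bar\beta/k$. Taking expectations,

$$1-\mathrm{RA}(K)\ge\bar\beta\,\big(1/3-\lambda-\bar\beta-1/k\big)\ge\bar\beta/5.$$

This proves Theorem 2, and hence Theorem 1. □

**Proof of Corollary 1.** Let $r(\iota)$ and $\widehat r(\iota)$ be the population and empirical reasoning errors of $\iota$. Chernoff's inequality gives $\Pr[\widehat r(\iota)<r(\iota)/2]\le e^{-Nr(\iota)/8}$. There are $k^{k'}$ interpretations. Hence, with probability at least $1-\delta/2$, all of them satisfy

$$r(\iota)\le\max\{2\widehat r(\iota),\,8\xi\}.$$

An interpretation $\iota^\star$ with concept error $\epsilon$ has $r(\iota^\star)\le2\epsilon$. Since $\mathbb Ee^{N\widehat r(\iota^\star)}\le e^{2Nr(\iota^\star)}$, Markov's inequality gives $\widehat r(\iota^\star)\le4\epsilon+\xi$ with probability at least $1-\delta/2$.

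On both events, every empirical maximizer has reasoning error at most $8(\epsilon+\xi)\le\gamma$. Theorem 2 bounds its concept error by $40(\epsilon+\xi)$. □
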